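# A Short Proof of the Convergence Rate of the Super-Radius Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyang, Chang, Ou, Hung, Wu and Chen introduced a density estimator in an $m$-dimensional vector space whose kernel is proportional to $\exp(-\|x\|^{2m}/2\sigma^2)$. They showed that, under an analyticity condition, its pointwise mean square error (MSE) with $n$ sampling instances is $O(n^{-2/3})$ for every $m$. This article gives a shorter proof. The estimator is a weighted average of naive estimators, each of which counts the instances in one ball. The rate therefore follows from the variance of a binomial distribution and Jensen's inequality, without evaluating either the bias or the variance of the kernel estimator. The proof works under weaker hypotheses and gives a bound for every sample size and bandwidth. For analytic densities, the condition it uses is also necessary.

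**Keyterms:** kernel density estimation, mean square error, naive estimator, super-radius

## I. Introduction

Kernel density estimation goes back to Rosenblatt and Parzen [1, 2], and its accuracy normally deteriorates as the dimension $m$ grows. With a Gaussian kernel, for example, the usual pointwise MSE has order $n^{-4/(m+4)}$ [3]. In [5], Oyang et al. proposed to estimate a density $f_X$ at the origin from independent sampling instances $s_1,\dots,s_n$ by

$$\hat f_X(\mathbf 0)=\frac{\sqrt{2/\pi}}{nV\sigma}\sum_{i=1}^n\exp\left(-\frac{\|s_i\|^{2m}}{2\sigma^2}\right),\qquad V=\frac{\pi^{m/2}}{\Gamma(m/2+1)},\tag{1}$$

where $V$ is the volume of the unit ball. Their main theorem [5, Theorem 2] assumes that $f_X$ is analytic, and that the density $f_Z$ of the *super-radius* $Z=\|s_1\|^m$ is analytic on $[0,\infty)$ with right-sided derivatives of every order at 0. It concludes that the MSE of (1) is $O(n^{-2/3})$ when $\sigma=\lambda n^{-1/3}$, for any fixed $\lambda>0$.

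The proof in [5] is the only one written for this theorem that we know of. It follows the standard method [2–4], in which the bias and the variance of the kernel estimator are obtained by integrating against the density. In this article, we instead write (1) as an average of naive estimators, and use the fact that the MSE of an average is at most the average of the MSEs.

The ingredients are classical. The naive estimator and its binomial analysis appear in [1]. The representation of a unimodal density as a mixture of uniform densities is due to Khinchine [7], and bounding the risk of an averaged estimator by convexity is a standard device. The closest earlier arguments are those in [8, 9], where Fubini's theorem expresses the moments of a kernel through the probabilities of balls, and in [10], where a radial kernel is approximated by uniform kernels to obtain sup-norm bounds. Our contribution is the short proof that results from combining these ideas.

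Section II presents the proof, compares it with the standard method, and examines the condition it uses. Section III relates that condition to the experiment in [5]. Section IV concludes the article.

## II. The Proposed Proof

In this section, we first bound the MSE of the naive estimator and then average the bound. Let $s_1,\dots,s_n$ be independent with density $f_X$ on $\mathbf R^m$. For an estimator $\hat g$, write $MSE[\hat g]=E[(\hat g-f_X(\mathbf 0))^2]$.

For $z>0$, the ball $B_z=\{x:\|x\|^m\le z\}$ has volume $Vz$ and probability $F_Z(z)=P(Z\le z)=\int_0^z f_Z(u)\,du$. Let $N_z$ be the number of sampling instances in $B_z$. The naive estimator and its expectation are

$$\hat h_z=\frac{N_z}{nVz},\qquad A(z)=\frac{F_Z(z)}{Vz}.$$

Thus $A(z)$ is the average of $f_X$ over $B_z$.

We will assume only that $f_X$ is continuous at $\mathbf 0$ and that, for some real number $a$,

$$F_Z(z)=az+O(z^2)\qquad\text{as } z\to0^+.\tag{2}$$

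The hypotheses of [5] imply both conditions. An analytic $f_X$ is continuous, and the existence of $f_Z'(0^+)$ gives $f_Z(z)=f_Z(0)+O(z)$, which integrates to (2).

**Theorem 1:** Assume that $f_X$ is continuous at $\mathbf 0$ and that (2) holds. Then there is a constant $C$, depending only on $f_X$ and $m$, such that for all $n\ge1$ and $z>0$,

$$MSE[\hat h_z]\le C\left(z^2+\frac1{nz}\right).$$

**Proof:**
The count $N_z$ is binomial, so its variance is at most $nF_Z(z)$. Hence

$$MSE[\hat h_z]\le\big(A(z)-f_X(\mathbf 0)\big)^2+\frac{A(z)}{nVz},$$

and it suffices to show that $A(z)$ and $(A(z)-f_X(\mathbf 0))/z$ are bounded.

As $z\to0^+$, continuity gives $A(z)\to f_X(\mathbf 0)$, while (2) gives $A(z)=a/V+O(z)$. Therefore $A(z)=f_X(\mathbf 0)+O(z)$, and both functions are bounded on some interval $(0,\delta]$. They are also bounded on $[\delta,\infty)$, where $0\le A(z)\le 1/(V\delta)$. □

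The next theorem contains the main theorem of [5].

**Theorem 2:** Under the assumptions of Theorem 1, for all $n\ge1$ and $\sigma>0$,

$$MSE[\hat f_X(\mathbf 0)]\le C\left(3\sigma^2+\frac1{n\sigma}\right).$$

In particular, with $\sigma=\lambda n^{-1/3}$, the MSE is at most $C(3\lambda^2+\lambda^{-1})\,n^{-2/3}$.

**Proof:**
Put $u=\|s_i\|^m/\sigma$ in the identity $e^{-u^2/2}=\int_u^\infty te^{-t^2/2}\,dt$ and sum over $i$. Since $u\le t$ exactly when $s_i\in B_{\sigma t}$, we obtain

$$\hat f_X(\mathbf 0)=\frac{\sqrt{2/\pi}}{nV\sigma}\int_0^\infty N_{\sigma t}\,te^{-t^2/2}\,dt=\int_0^\infty \hat h_{\sigma t}\,w(t)\,dt,\tag{3}$$

where $w(t)=\sqrt{2/\pi}\;t^2e^{-t^2/2}$. The integrals of $t^{-1}w$, $w$ and $t^2w$ over $(0,\infty)$ are the first, second and fourth absolute moments of the standard normal distribution, namely $\sqrt{2/\pi}$, $1$ and $3$. In particular, $w$ is a probability density. By Jensen's inequality, Tonelli's theorem and Theorem 1,

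$$MSE[\hat f_X(\mathbf 0)]\le\int_0^\infty MSE[\hat h_{\sigma t}]\,w(t)\,dt\le C\int_0^\infty\left(\sigma^2t^2+\frac1{n\sigma t}\right)w(t)\,dt\le C\left(3\sigma^2+\frac1{n\sigma}\right).$$

□

This completes the proof of the main theorem. Compared with the earlier arguments, it saves work in three places.

1. **The moments of the kernel estimator are not needed.** The proof in [5] introduces an auxiliary univariate kernel estimator, expands its first and second moments, and transfers the result to $\mathbf R^m$. The method of [8, 9] also evaluates the two moments separately. Identity (3) holds for each sample, before any expectation is taken, so only the moments of a binomial count enter.

2. **No Gaussian tail has to be estimated.** In [5], $f_Z$ is replaced by Taylor polynomials inside two integrals over $[0,\infty)$, and the remainders are not bounded. The short textbook bounds [4, Propositions 1.1 and 1.2] do not directly justify this step. They assume a bounded density and a global Hölder condition, neither of which follows from analyticity. The usual remedy is to truncate the integrals and estimate the tails. Here, the inequality $F_Z\le1$ does that work.

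3. **The other two theorems of [5] need no separate calculation.** The relation $f_Z(0)=Vf_X(\mathbf 0)$ [5, Theorem 1] is the observation that $A(z)\to f_X(\mathbf 0)$. The normalization of the kernel [5, Theorem 3] follows from (3) with $n=1$, which writes the kernel as a mixture of uniform densities on balls.

It remains to ask whether (2) can be relaxed. In a later article [6], four of the authors of [5] observed that their analyticity condition is very restrictive, because it forces many coefficients of a radial expansion to vanish. The following supplement to their observation shows that, for analytic densities, (2) holds exactly when the rate does.

We use Pizzetti's formula [11]; for a modern treatment in arbitrary dimension, see the case $\kappa=0$ of [12]. Integrated over the radius, it states that if $f$ is real analytic near $\mathbf 0$, then for all small $r>0$ the average of $f$ over the ball $\|x\|\le r$ equals the convergent series

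$$\sum_{j\ge0}c_j\,\Delta^jf(\mathbf 0)\,r^{2j},\qquad c_j=\frac{\Gamma(m/2+1)}{4^j\,j!\,\Gamma(m/2+j+1)},\tag{4}$$

where $\Delta$ is the Laplacian.

**Theorem 3:** Let $f_X$ be analytic near $\mathbf 0$, and let $\sigma=\lambda n^{-1/3}$ with $\lambda>0$ fixed. The following are equivalent:

(i) $\Delta^jf_X(\mathbf 0)=0$ for every integer $j$ with $1\le j<m/2$;

(ii) condition (2) holds;

(iii) $MSE[\hat f_X(\mathbf 0)]=O(n^{-2/3})$.

If (i) fails, and $j$ is the smallest index at which it fails, then the MSE has exact order $n^{-4j/(3m)}$.

**Proof:**
Apply (4) with $r=z^{1/m}$. Under (i), it gives $A(z)=f_X(\mathbf 0)+O(z)$, and hence (ii). By Theorem 2, (ii) implies (iii).

Now suppose that (i) first fails at $j$, and put $\alpha=2j/m<1$. By (4), the function $g(z)=(A(z)-f_X(\mathbf 0))/z^\alpha$ tends to $b=c_j\Delta^jf_X(\mathbf 0)\ne0$ as $z\to0^+$. Since $0\le A(z)\le1/(Vz)$, both $A$ and $g$ are bounded on $(0,\infty)$. Taking expectations in (3) and applying dominated convergence as $\sigma\to0$, we get

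$$\frac{E[\hat f_X(\mathbf 0)]-f_X(\mathbf 0)}{\sigma^\alpha}=\int_0^\infty g(\sigma t)\,t^\alpha w(t)\,dt\;\longrightarrow\; b\int_0^\infty t^\alpha w(t)\,dt\ne0.\tag{5}$$

For large $n$, the MSE is therefore at least a positive multiple of $n^{-2\alpha/3}$, so (iii) fails. Finally, the proofs of Theorems 1 and 2, with $z^{2\alpha}$ in place of $z^2$, give the matching upper bound $O(\sigma^{2\alpha}+1/(n\sigma))=O(n^{-2\alpha/3})$. □

## III. Remarks on the Experimental Results

This section applies Theorem 3 to the experiment reported in [5]. No new experiments were conducted.

That experiment uses $m=4$ and a mixture of two Gaussian densities with identity covariance, centered at $(\pm0.1,0,0,0)$. A component $\varphi$ centered at $\mu$ satisfies

$$\Delta\varphi(x)=(\|x-\mu\|^2-4)\,\varphi(x).$$

All five test points lie at distance less than 2 from both centers, so $\Delta f_X<0$ at each of them. After translating a test point to the origin, Theorem 3 applies with $j=1$. The example thus lies outside the hypotheses of the main theorem, and its MSE has exact order $n^{-1/3}$.

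The slopes near $-2/3$ reported in [5] are consistent with this, because the bias is still small at the sample sizes tested. At the origin, for instance, the leading term from (5) gives a squared bias of about $1.07\times10^{-4}\,\sigma$. For the largest sample, $n=1280000$ and $\sigma\approx9.9\times10^{-4}$, so this term is about $1.1\times10^{-7}$. That is roughly 5% of the reported MSE of $2.18\times10^{-6}$.

## IV. Conclusion

This article proves the $O(n^{-2/3})$ pointwise rate of the basic super-radius kernel density estimator by writing the estimator as an average of naive estimators. The proof consists of one binomial bound and one application of Jensen's inequality. It replaces the analyticity assumptions of [5] with continuity at the point of interest and the local condition (2). The exponent is independent of the dimension, but the constant and the strength of the condition are not. For analytic densities, (2) is automatic when $m\le2$, and in general it requires $\Delta^jf_X$ to vanish at that point for all $1\le j<m/2$.
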